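# Negative Coefficients Make Densely Saved Checkpoints Count

Claude

*Autonomous unpublished manuscript*

## Abstract

LCSC (Liu et al., 2025) merges hundreds of closely spaced checkpoints with searched coefficients that may be negative. We ask how many of these checkpoints the *exactly optimal* merge can use when negative coefficients are forbidden. We model training as gradient flow with Gaussian noise on a smooth, possibly non-convex loss, and obtain two results. **(a) The best average is sparse.** For every convex evaluation metric and in every dimension, an optimal average of $K+1$ checkpoints needs at most $\ln K+2+12S$ of them in expectation. Here $S$ is an explicit property of the run that does not depend on $K$. For a stationary run of length $\tau$ on a quadratic, $S$ is $\tau$ times the Schatten 3-norm of the Hessian. The order $\min\{K,\log K+S\}$ is tight. **(b) Signs make search exponentially more useful.** When the metric's target has a Gaussian perturbation of variance $\sigma^2$, searching over averages gains at most $\sigma^2(\ln K+1+12S)$. Searching over signed combinations gains exactly $\sigma^2K$ if the metric has rank at least $K$. The proofs extend Sparre Andersen's harmonic-number law to trajectories whose increments are not exchangeable.

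## 1 Introduction

Most weight averaging methods return a point in the convex hull of the training checkpoints. We call such a point a *soup*. Linear Combination of Saved Checkpoints (LCSC) searches the affine hull instead. Liu et al. (2025) report that the searched coefficients are often markedly negative, and that saving more often within a fixed window improves FID. Forbidding negative coefficients worsens FID from 2.76 to 3.38 for consistency distillation, though only from 3.56 to 3.59 for a diffusion model.

These observations raise a question: **if a fixed stretch of training is saved more and more densely, how many checkpoints can the best soup use?**

Convexity alone only gives Carathéodory's bound of $d+1$ in dimension $d$. For $K+1$ orthonormal points, the average of smallest norm uses all of them. We show that a noisy training trajectory behaves very differently.

**Our answer has two parts.** (a) The number of checkpoints needed grows at most logarithmically with the saving frequency. This holds for every convex metric, which need not be smooth or related to the training loss. (b) This sparsity limits what any search over soups can gain, and negative coefficients remove the limit.

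**Outline.** Sec. 2 reviews earlier work. Sec. 3 states the sparsity bound, its tightness, and its consequence for search. Sec. 4 presents the general inequality behind them. Sec. 5 discusses their scope. All proofs are in App. A.

## 2 Background and Related Work

**Weight Averaging.** Averages of checkpoints are standard (Polyak & Juditsky, 1992; Izmailov et al., 2018). Wortsman et al. (2022), Li et al. (2023) and Liu et al. (2025) choose the combination from data. Recent theory treats worst-case errors of averaging and extrapolation (Luner & Grimmer, 2024) and of the best point in the hull of the iterates (Zhu et al., 2026). Huang et al. (2026) study a bias–variance trade-off in the number of averaged checkpoints. We know of no earlier bound on the support of the optimal soup that exploits the training dynamics.

**Convex Hulls of Random Walks.** Write $H_K=\sum_{\ell\le K}1/\ell\le 1+\ln K$. The concave majorant of a $K$-step walk with i.i.d. continuous increments has $H_K$ segments on average (Sparre Andersen, 1954). Cyclic-shift arguments for such laws go back to Spitzer (1956). Relatives include results on isotonic regression (Soloff et al., 2019), projections onto chambers of hyperplane arrangements (Kabluchko, 2023), faces of multidimensional hulls (Kabluchko et al., 2017), and the permutation identities of Bolotin & Zaporozhets (2026). Applying these results to a trajectory requires exchangeable increments, and we claim no novelty in that case. A loss with curvature generally destroys exchangeability.

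**Degrees of Freedom.** Meyer & Woodroofe (2000) use Stein's identity to equate the degrees of freedom of isotonic regression with its expected number of pieces. Their bound on that number contains a logarithmic term and a cube-root term, and it is the closest precedent for the shape of ours. It concerns separable least squares with independent Gaussian errors. We borrow their use of Stein's identity.

In our setting the objective is an arbitrary convex function, it couples all the coefficients, and the increments are dependent and not exchangeable.

## 3 Theoretical Analysis of Checkpoint Merging

### 3.1 Sparsity of the Best Average

**Analysis Framework.** Let $X_0,\dots,X_K\in\mathbb R^d$ be the checkpoints, with $K\ge1$. Let $F:\mathbb R^d\to\mathbb R$ be a convex metric that does not depend on the randomness of the run. The soup problem is

$$\min_{\alpha}\ F\Big(\sum_{k=0}^K\alpha_kX_k\Big)\qquad\text{s.t.}\quad \sum_k\alpha_k=1,\quad \alpha\ge0.\tag{1}$$

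LCSC drops the constraint $\alpha\ge 0$. Let $M$ be the smallest number of nonzero coefficients in an exact minimizer of (1).

We use the diffusion model of SGD (Mandt et al., 2017) with isotropic noise:

$$d\theta_t=-\nabla f(\theta_t)\,dt+\sqrt{2T}\,dB_t,\qquad X_k=\theta_{k\tau/K}.\tag{2}$$

Here $T>0$, and $\theta_0$ is arbitrary and independent of the Brownian motion $B$. The loss $f$ is $C^3$ with bounded second and third derivatives, and need not be convex. Define

$$\kappa=\nabla^2f\,\nabla f-T\,\nabla\Delta f,\qquad S=\Big(\frac{\tau^2}{T}\int_0^\tau\mathbb E\|\kappa(\theta_t)\|^2dt\Big)^{1/3}.$$

The vector $\kappa$ is the mean rate of change of the drift. The number $S$ depends on neither $K$ nor $F$.

**Theorem 3.1.** *For the checkpoints (2) and every convex $F$,*
$$\mathbb E M\le 1+H_K+12S.$$

Doubling the saving frequency therefore raises the bound by less than $\ln 2$. For quadratic losses the result applies to discrete SGD without approximation.

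**Corollary 3.2.** *Let $\theta_{n+1}=\theta_n-\eta(A\theta_n+\zeta_n)$ be stationary, with $0\prec\eta A\preceq I/2$. Let the $\zeta_n$ be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ commutes with $A$. Put $X_k=\theta_{kq}$ and $\tau=\eta qK$. Then for every convex $F$,*
$$\mathbb EM\le 1+H_K+17\,\tau\,(\operatorname{tr}A^3)^{1/3}.$$

This bound does not involve the noise level, so it is the same for every batch size. A weaker bound covers discrete updates that are not gradients of any loss, as happens when a target network is held fixed during differentiation.

**Proposition 3.3.** *Let $\theta_{n+1}=\theta_n-\eta(b(\theta_n)+\nu z_n)$, with $\nu>0$ and i.i.d. $z_n\sim\mathcal N(0,I_d)$ independent of $\theta_0$. Suppose $b$ is $L$-Lipschitz and $\mathbb E\|b(\theta_n)\|^2\le G^2$. Put $X_k=\theta_{kq}$ and $\tau=\eta qK$. Then for every convex $F$,*
$$\mathbb EM\le1+H_K+28\,\tau\Big(\frac{L^2G^2}{\eta\nu^2}\Big)^{1/3}+5\,\tau L\sqrt d\,(1+\log_2K).$$

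Both terms of Thm. 3.1 are necessary, even when the metric is the training loss.

**Theorem 3.4.** *Fix $K\ge1$ and $s>0$. Run (2) in stationarity with $f(\theta)=\frac\lambda2\|\theta\|^2$, $\tau=1$ and $T=\lambda=sd^{-1/3}$. Then $S=s$, and for $F=f$,*
$$\liminf_{d\to\infty}\mathbb EM\ge1+\max\Big\{H_K,\ \frac{\min\{s,K\}}{64}\Big\}.$$

Since $M\le K+1$, the worst case of $\mathbb EM$ for given $K\ge2$ and $S>0$ is $\Theta(\min\{K,\log K+S\})$. For fixed $S$ it is $\ln K+O(1)$, so the leading constant is also sharp.

### 3.2 The Effectiveness of Negative Coefficients

Search is useful because the metric prefers a model that we do not know in advance. We model this by

$$F_z(\theta)=\|J\theta-y-\sigma z\|^2,\qquad z\sim\mathcal N(0,I_p).$$

The matrix $J\in\mathbb R^{p\times d}$ and the nominal target $y$ are fixed, and $z$ is independent of the run. For a set $\mathcal C$ of candidate models, define the *search gain*

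$$\mathrm{Gain}(\mathcal C)=\min_{\theta\in\mathcal C}\mathbb E_zF_z(\theta)-\mathbb E_z\min_{\theta\in\mathcal C}F_z(\theta).$$

This is the advantage of a perfect search over the best choice made without evaluating the metric. Let $\mathrm{conv}$ and $\mathrm{aff}$ denote the convex and affine hulls of the checkpoints.

**Theorem 3.5.** *For the checkpoints (2) and all $J$, $y$ and $\sigma>0$,*
$$\mathbb E\,\mathrm{Gain}(\mathrm{conv})\le\sigma^2(H_K+12S),\qquad \mathrm{Gain}(\mathrm{aff})=\sigma^2\min\{K,\operatorname{rank}J\}\quad\text{a.s.}$$
*Consequently,*
$$\mathbb E\Big[\min_{\mathrm{conv}}F_z-\min_{\mathrm{aff}}F_z\Big]\ge\sigma^2\big(\min\{K,\operatorname{rank}J\}-H_K-12S\big).$$

The separation holds for arbitrarily small $\sigma$, so it does not come from the convex hull being bounded. If $\operatorname{rank}J\ge k$, a signed merge of $k+1$ checkpoints has gain $\sigma^2k$. A soup needs $K\ge e^{k-12S-1}$ to match that gain.

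## 4 Method

### 4.1 Definition of Local Asymmetry

The upper bounds follow from one inequality that holds for any random trajectory. Let $\xi_j=X_j-X_{j-1}$, and let $P$ be the law of $(X_0,\xi_1,\dots,\xi_K)$. For a set $W$ of indices, define

$$\delta(W)=\inf_Q\mathrm{TV}(P,Q),$$

where $Q$ ranges over laws invariant under permutations of $(\xi_j)_{j\in W}$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For $m\in\{1,2,4,\dots\}$ with $m\le K$, and $0\le c<\lfloor K/m\rfloor$, define the window

$$W_{m,c}=\{cm+1,\dots,(c+3)m\}\cap\{1,\dots,K\}.$$

**Theorem 4.1.** *For every law $P$ and every convex $F$,*
$$\mathbb EM\le1+H_K+3\sum_{m,c}\delta(W_{m,c}).$$

### 4.2 Cutting and Reinserting Increments

Put $w_j=\sum_{k\ge j}\alpha_k$. The merged model is $X_0+\sum_jw_j\xi_j$, and soups correspond to $1\ge w_1\ge\dots\ge w_K\ge0$. A *run* of $w$ is a maximal interval on which it is constant. If $w$ has $r(w)$ runs, the soup uses at most $r(w)+1$ checkpoints.

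The proof cuts a run of $\ell$ increments out of the trajectory. Convexity implies that there is at most one position where they can be reinserted as a run of the optimum, and at most one cyclic order that works there. With exchangeable increments this gives at most $1/\ell$ such runs on average. In general we compare neighboring positions and telescope. The term $1/\ell$ is then paid once for the whole trajectory, rather than once per window.

For (2), a window of duration $h$ has asymmetry of order at most $h^{3/2}$. This exponent produces the cube root in $S$.

## 5 Discussion and Conclusion

**Choosing the Saving Frequency.** Once $K$ is well above $S$, the best soup leaves most checkpoints unused, while each new checkpoint adds a full degree of freedom to a signed merge, up to the rank of the metric. This gives a reason to use dense saving and negative coefficients together, as LCSC does.

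**Scope.** FID is not convex in the weights, so our results describe it only where a convex local model is adequate. The noise in Sec. 3 is additive and Gaussian, and we do not treat Adam. Tightness holds over the class of runs with a given $S$, not for each run. We have not measured $S$ on trained networks and do not claim to predict the FID values quoted in Sec. 1.

## A Proofs of the Theoretical Results

### A.1 Proof of Thm. 4.1

**Step 1: Regularization.** Let $\Phi(w)=F(X_0+\sum_jw_j\xi_j)$. Attach to the increments i.i.d. marks $g_j\sim\mathcal N(0,1)$, independent of the trajectory. From now on each increment is permuted together with its mark. Attaching marks to both $P$ and $Q$ preserves invariance and total variation distance.

For $\varepsilon>0$ and $w\in\mathbb R^K$, set

$$\Psi(w)=\min_{v\in[0,1]^K}\Big\{\Phi(v)+\frac{\|w-v\|^2}{2\varepsilon}\Big\}+\varepsilon\|w\|^2+\varepsilon\langle g,w\rangle.$$

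The first term is a Moreau envelope, so $\Psi$ is $C^1$ and strongly convex. Its value is unchanged by permuting the triples $(w_j,\xi_j,g_j)$. Let $w^\varepsilon$ minimize $\Psi$ over the cone $\{w_1\ge\dots\ge w_K\}$, and let $v^\varepsilon$ attain the inner minimum at $w^\varepsilon$.

Comparing with an optimal soup $w^*$ gives, for each realization,

$$\Phi(v^\varepsilon)+\frac{\|w^\varepsilon-v^\varepsilon\|^2}{2\varepsilon}-\frac\varepsilon4\|g\|^2\le\Psi(w^\varepsilon)\le\Phi(w^*)+O(\varepsilon).$$

Since $\Phi$ is continuous and bounded on the cube, $\|w^\varepsilon-v^\varepsilon\|\to0$ and every limit point of $w^\varepsilon$ is an optimal soup. Strict inequalities between coordinates persist under small perturbations, so $r$ is lower semicontinuous. Hence $M\le1+\liminf_nr(w^{1/n})$. By Fatou's lemma it suffices to prove, for fixed $\varepsilon$,

$$\mathbb E\,r(w^\varepsilon)\le H_K+3\sum_{m,c}\delta(W_{m,c}).\tag{3}$$

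**Step 2: A run determines its position.** Fix $\ell$. A *split* consists of a starting point, an ordered block of $\ell$ marked increments, and an ordered remainder of $K-\ell$ marked increments. For $0\le i\le K-\ell$, let $\mathrm{cut}_i$ be the split of the trajectory whose block is $i+1,\dots,i+\ell$.

Given a split, consider the *relaxed problem*: minimize $\Psi$ when the whole block has one common weight $a\in\mathbb R$ and the remainder has nonincreasing weights $v$. There is no constraint between $a$ and $v$. Strong convexity gives a unique solution $(a,v)$, which depends continuously on the split.

Put $I=\#\{j:v_j>a\}$. Let $p_1,\dots,p_\ell$ be the partial derivatives of $\Psi$ at this solution with respect to the individual block weights. They sum to zero because $a$ is unconstrained. Call the split *good* if $p_1+\dots+p_k\ge0$ for every $k\le\ell$.

**Lemma A.1.** *If $\{i+1,\dots,i+\ell\}$ is a run of $w^\varepsilon$, then $\mathrm{cut}_i$ is good and has $I=i$.*

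*Proof.* The point $w^\varepsilon$ is feasible for the relaxed problem. The run differs strictly from any neighboring weight, so all nearby feasible points of the relaxed problem lie in the monotone cone. Thus $w^\varepsilon$ is a local, hence global, solution of the relaxed problem, and $I=i$. Slightly raising the first $k$ weights of the run also stays in the cone. Optimality gives $p_1+\dots+p_k\ge0$. ∎

**Lemma A.2.** *Suppose a random split has a law $\mu$ invariant under cyclic shifts of its block, and its marks are i.i.d. standard Gaussians independent of its other data. Then for every set $Z$ of integers,*
$$\mu(\text{good},\ I\in Z)\le\mu(I\in Z)/\ell.$$

*Proof.* A cyclic shift preserves $(a,v)$ and $I$, and shifts $p$. It suffices to show that almost surely at most one shift is good.

If two are good, their starting points divide the block into two arcs with nonnegative $p$-sums. The total is zero, so $\sum_{k\in D}p_k=0$ for a nonempty proper subset $D$ of the block.

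The solution $(a,v)$ depends on the block's marks only through their sum. Condition on this sum and on all data other than the block's marks. Then $\sum_{k\in D}p_k$ is a constant plus $\varepsilon\sum_{k\in D}g_k$, a nondegenerate Gaussian. It vanishes with probability zero. ∎

**Step 3: Telescoping at one scale.** Fix $m$. For each $c$, choose a law $Q_c$ invariant on $W_{m,c}$, and put $\delta_c=\mathrm{TV}(P,Q_c)$.

Let $E_c$ be the event that $w^\varepsilon$ has a run $\{i+1,\dots,i+\ell\}$ with $cm\le i<(c+1)m$ and $m\le\ell<2m$. Two runs of length at least $m$ start at least $m$ apart. The number of runs with length in $[m,2m)$ therefore equals $\sum_c\mathbf 1_{E_c}$.

Fix $\ell\in[m,2m)$ with $\ell\le K$, and consider those $c$ with $cm\le K-\ell$. Whenever $cm\le i\le\min\{(c+1)m,K-\ell\}$, the map $\mathrm{cut}_i$ is $\mathrm{cut}_{cm}$ composed with a permutation inside $W_{m,c}$. So under $Q_c$ all these splits have one law $\mu_{c,\ell}$, and it satisfies Lem. A.2. The two lemmas give

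$$Q_c(E_c)\le\sum_\ell\sum_{i=cm}^{(c+1)m-1}\mu_{c,\ell}(\text{good},\ I=i)\le\sum_\ell\frac1\ell\,\mu_{c,\ell}\big(cm\le I<(c+1)m\big),$$

where $\ell$ ranges over $[m,2m)$ subject to $\ell\le K-cm$.

For $c\ge1$, the laws $\mu_{c-1,\ell}$ and $\mu_{c,\ell}$ are the images of $Q_{c-1}$ and $Q_c$ under the same map $\mathrm{cut}_{cm}$. Their distance is therefore at most $\delta_{c-1}+\delta_c$. Summation by parts yields

$$\sum_c\mu_{c,\ell}\big(cm\le I<(c+1)m\big)\le1+\sum_{c\ge1}\big[\mu_{c,\ell}(I\ge cm)-\mu_{c-1,\ell}(I\ge cm)\big]\le1+2\sum_c\delta_c.$$

Now use $P(E_c)\le Q_c(E_c)+\delta_c$ and $\sum_{\ell=m}^{2m-1}1/\ell\le1$:

$$\sum_cP(E_c)\le\sum_{\ell=m}^{\min\{2m-1,K\}}\frac1\ell+3\sum_c\delta_c.$$

Taking the infimum over the $Q_c$ and summing over $m$ proves (3). ∎

### A.2 Proof of Thm. 3.1

It is known that bridges of (2) depend on $f$ only through $\kappa$, called the reciprocal characteristic (see Conforti, 2018). We need the following quantitative form.

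**Lemma A.3.** *If a window $W$ covers a time interval $\mathcal I$ of length $h$, then*
$$\delta(W)^2\le\frac{h^2}{8\pi^2T}\int_{\mathcal I}\mathbb E\|\kappa(\theta_t)\|^2dt.$$

*Proof.* Define $Q$ by keeping the path outside $\mathcal I$ and joining the endpoints by a fresh Brownian bridge with variance parameter $2T$. A bridge has exchangeable increments over equal time intervals, so the resulting checkpoint law is invariant on $W$.

Shift time so that $\mathcal I=[0,h]$, and put

$$V=\frac{\|\nabla f\|^2}{4T}-\frac{\Delta f}2,\qquad U=\int_0^hV(\theta_t)\,dt.$$

Then $V$ is bounded below, and $\nabla V=\kappa/(2T)$ is continuous with at most linear growth.

The drift has at most linear growth, so Girsanov's theorem applies. Together with Itô's formula, it shows that the path has density

$$\exp\Big(-\frac{f(\theta_h)-f(\theta_0)}{2T}-U\Big)$$

with respect to the driftless process from the same starting point. By the Markov property, the conditional law inside $\mathcal I$, given the path outside, is the Brownian bridge tilted by $e^{-U}$.

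Write the bridge as the line joining its endpoints plus

$$\sum_{k\ge1}\frac{\sqrt{2T}\,h}{k\pi}\,e_k(t)\,\gamma_k,\qquad e_k(t)=\sqrt{2/h}\,\sin(k\pi t/h),$$

with i.i.d. $\gamma_k\sim\mathcal N(0,I_d)$. Bessel's inequality gives

$$\sum_k\|\nabla_{\gamma_k}U\|^2\le\frac{2Th^2}{\pi^2}\int_0^h\|\nabla V(\theta_t)\|^2dt=\frac{h^2}{2\pi^2T}\int_0^h\|\kappa(\theta_t)\|^2dt.$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\mu\|\mathcal N)\le\frac12\mathbb E_\mu\|\nabla U\|^2$ when $d\mu\propto e^{-U}d\mathcal N$ and $\mathcal N$ is standard Gaussian. Apply it to finite truncations of the series and pass to the limit. Dominated convergence applies because the truncations converge in $L^2[0,h]$, $e^{-U}$ is bounded, and $\nabla V$ grows at most linearly.

Averaging over the path outside $\mathcal I$ gives

$$\mathrm{KL}(P\|Q)\le\frac{h^2}{4\pi^2T}\int_{\mathcal I}\mathbb E\|\kappa(\theta_t)\|^2dt.$$

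Passing from paths to checkpoints cannot increase the divergence. Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ finishes the proof. ∎

If $S=0$, every $\delta(W)$ vanishes, so assume $0<S<\infty$. At scale $m$ there are at most $K/m$ windows. Each has duration at most $3m\tau/K$, and almost every time lies in at most three of them. Put $t_m=mS/K$. Lem. A.3 and Cauchy–Schwarz give

$$\sum_c\delta(W_{m,c})\le\Big(\frac Km\cdot\frac{27m^2S^3}{8\pi^2K^2}\Big)^{1/2}\le0.585\,S\sqrt{t_m}.$$

The same sum is also at most $K/m=S/t_m$. The $t_m$ form a geometric sequence of ratio 2. Splitting it at any $t_*>0$ shows, for $C>0$, that

$$\sum_m\min\{1/t_m,\ C\sqrt{t_m}\}\le\frac2{t_*}+3.42\,C\sqrt{t_*}.\tag{4}$$

For $C=0.585$ and $t_*=2$, the right side is below 4. Thm. 4.1 now gives $\mathbb EM\le1+H_K+12S$. ∎

### A.3 Proofs of Cor. 3.2 and Prop. 3.3

**Cor. 3.2.** In a common eigenbasis of $A$ and $\Sigma$, the coordinates are independent stationary Gaussian autoregressions with coefficients $1-\eta\lambda_i$. Put

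$$\tilde\lambda_i=-\eta^{-1}\ln(1-\eta\lambda_i)\le(2\ln2)\lambda_i.$$

Rescale coordinate $i$ to have variance $1/\tilde\lambda_i$. This linear change of variables preserves convexity of the metric and the value of $M$. The checkpoints now have exactly the law (2), in stationarity, with $T=1$ and $f(x)=\frac12\sum_i\tilde\lambda_ix_i^2$.

For that process $\mathbb E\|\kappa\|^2=\sum_i\tilde\lambda_i^3$, so $S\le(2\ln2)\tau(\operatorname{tr}A^3)^{1/3}$. Since $24\ln2<17$, Thm. 3.1 gives the claim. ∎

**Prop. 3.3.** A window at scale $m$ covers $n\le3mq$ steps, starting at some step $n_0$. Let $Q$ use the fixed drift $b(\theta_{n_0})$ on these steps and the original dynamics elsewhere. Its increments in the window are conditionally i.i.d., and the later path depends on them only through their sum. So $Q$ is invariant on the window.

The chain rule for relative entropy gives

$$\mathrm{KL}(P\|Q)\le\frac{L^2}{2\nu^2}\sum_{j<n}\mathbb E\|\theta_{n_0+j}-\theta_{n_0}\|^2\le\frac{L^2\eta^2}{\nu^2}\sum_{j<n}(j^2G^2+j\nu^2d)\le L^2\eta^2\Big(\frac{G^2n^3}{3\nu^2}+\frac{dn^2}2\Big).$$

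Put $S'=\tau(L^2G^2/(\eta\nu^2))^{1/3}$. Pinsker's inequality and $\delta\le1$ imply

$$\delta(W_{m,c})\le\min\{1,\ 2.13\,(mS'/K)^{3/2}\}+\tfrac32\,\tau L\sqrt d\;m/K.$$

Sum over the at most $K/m$ windows and then over $m$. By (4) with $C=2.13$ and $t_*=1/2$, the first terms total at most $9.2S'$. The second terms total at most $\frac32\tau L\sqrt d\,(1+\log_2K)$. Apply Thm. 4.1. ∎

### A.4 Proof of Thm. 3.4

The stationary law is $\mathcal N(0,I_d)$ and $\kappa=\lambda^2\theta$. Hence $S^3=\lambda^3d=s^3$.

**Step 1: The high-dimensional limit.** Put $u=\lambda/K$ and $\rho=s/K$, so that $u\to0$ and $u^3d=\rho^3$. Substitute $w_j=\frac12+uv_j$, and let $\bar X=(X_0+X_K)/2$. Then

$$\frac{\|X_0+\sum_jw_j\xi_j\|^2-\|\bar X\|^2}{2u^3d}=v^\top\Gamma v-2\langle Y,v\rangle,\qquad\Gamma_{ij}=\frac{\langle\xi_i,\xi_j\rangle}{2ud},\quad Y_j=-\frac{\langle\bar X,\xi_j\rangle}{2u^2d}.$$

The $d$ coordinates of the trajectory are i.i.d. Within one coordinate, $\mathbb E X_iX_j=e^{-u|i-j|}$. Taylor expansion with $K$ fixed gives, for that coordinate,

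$$\mathbb E\,\xi_i\xi_j=2u\mathbf 1_{i=j}+O(u^2),\qquad\mathbb E\bar X^2=1+O(u),\qquad\mathbb E\,\bar X\xi_j=u^2\Big(j-\frac{K+1}2\Big)+O(u^3).$$

Gaussian moment formulas then give

$$\operatorname{Var}(\xi_i\xi_j)=O(u^2),\qquad\operatorname{Cov}(\bar X\xi_i,\bar X\xi_j)=2u\mathbf 1_{i=j}+O(u^2),\qquad\mathbb E(\bar X\xi_j)^4=O(u^2).$$

By Chebyshev's inequality, $\Gamma\to I$ in probability. By Lyapunov's central limit theorem, $\sqrt{2\rho^3}\,Y$ converges in law to the vector

$$Y^*_j=g_j-\beta\Big(j-\frac{K+1}2\Big),\qquad\beta=\sqrt{\rho^3/2},$$

with i.i.d. standard Gaussian $g_j$.

The minimizer $v$ over the nonincreasing cone is continuous in $(\Gamma,Y)$ wherever $\Gamma\succ0$. It therefore converges in law to a positive multiple of $v^*$, the Euclidean projection of $Y^*$ onto that cone.

In particular, with probability tending to one, $\Gamma\succ0$ and all $w_j=\frac12+uv_j$ lie in $(0,1)$. On this event $w$ is the unique optimal soup and $M=1+r(v)$. Lower semicontinuity of $r$ yields

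$$\liminf_{d\to\infty}\mathbb EM\ge1+\mathbb E\,r(v^*).$$

**Step 2: The logarithmic term.** The entries of $v^*$ are the slopes of the least concave majorant of the partial sums of $Y^*$ (see Soloff et al., 2019, Lem. 2.1). So $v_i^*>v_{i+1}^*$ exactly when some number lies strictly below every average of $Y^*$ over an interval ending at $i$, and strictly above every average over an interval starting at $i+1$.

Adding a decreasing sequence preserves this property. Thus $r(v^*)$ is at least its value for $\beta=0$, whose mean is $H_K$ by Sparre Andersen's theorem.

**Step 3: The linear term.** Take the separating number to be $-\beta(i-K/2)$. The conditions on the two sides of $i$ are then independent. By symmetry, each has probability at least

$$p=\Pr\big(G_k<\beta k^2/2\text{ for all }k\ge1\big),$$

where $G_k$ is a standard Gaussian random walk. Hence $\mathbb E\,r(v^*)\ge1+(K-1)p^2$.

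Suppose $\rho\le1$, and put $n=\lceil3/\rho\rceil\le4/\rho$. Sparre Andersen's formula for symmetric continuous walks gives

$$\Pr(G_1<0,\dots,G_n<0)=\binom{2n}n4^{-n}\ge\frac1{2\sqrt n}.$$

The Hájek–Rényi inequality gives

$$\Pr\big(G_k\ge\beta k^2/2\text{ for some }k\ge n\big)\le\frac4{\beta^2}\Big(n^{-3}+\sum_{k>n}k^{-4}\Big)\le\frac{32}{3\rho^3n^3}<\frac12.$$

The first event and the complement of the second are both decreasing in the independent increments. By Harris's inequality they are positively correlated, so $p\ge1/(4\sqrt n)$ and $p^2\ge\rho/64$.

Since $p$ increases with $\rho$, we have $p^2\ge\min\{\rho,1\}/64$ for all $\rho>0$. Therefore $\mathbb E\,r(v^*)\ge Kp^2\ge\min\{s,K\}/64$. ∎

### A.5 Proof of Thm. 3.5

Fix the trajectory, and let $\mathcal C$ be either hull. Let $\Pi$ be the Euclidean projection onto $J\mathcal C$, which is 1-Lipschitz. Define

$$\varphi(t)=\mathbb E_z\operatorname{dist}^2(y+tz,J\mathcal C)-t^2p.$$

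Then $\mathrm{Gain}(\mathcal C)=\varphi(0)-\varphi(\sigma)$. The squared distance has gradient $2(x-\Pi x)$. Gaussian integration by parts therefore gives

$$\varphi'(t)=-2\,\mathbb E_z\langle z,\Pi(y+tz)\rangle=-2t\,\mathbb E_z(\operatorname{div}\Pi)(y+tz),$$

and so

$$\mathrm{Gain}(\mathcal C)=\int_0^\sigma2t\;\mathbb E_z(\operatorname{div}\Pi)(y+tz)\,dt.\tag{5}$$

**The affine hull.** Here $\operatorname{div}\Pi$ is the dimension of the span of $J\xi_1,\dots,J\xi_K$. By Girsanov's theorem the increments have a joint density, so this dimension is almost surely $\min\{K,\operatorname{rank}J\}$. Substituting into (5) gives the stated equality.

**The convex hull.** For a nonempty set $D$ of checkpoint indices, let $L_D$ be the affine hull of $\{JX_k:k\in D\}$, and let $Z_D=\Pi^{-1}(L_D)$. The component of $\Pi$ normal to $L_D$ is Lipschitz and constant on $Z_D$, so its derivative vanishes almost everywhere on $Z_D$. At such points the Jacobian of $\Pi$ has rank at most $|D|-1$ and operator norm at most one. Its trace is thus at most $|D|-1$.

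Let $M_x$ be the value of $M$ for the metric $\theta\mapsto\|J\theta-x\|^2$. Every $x$ lies in some $Z_D$ with $|D|=M_x$. Hence $\operatorname{div}\Pi(x)\le M_x-1$ for almost every $x$.

For fixed $t$ and $z$, Thm. 3.1 bounds the expectation of $M_{y+tz}-1$ over the trajectory by $H_K+12S$. Fubini's theorem and (5) give $\mathbb E\,\mathrm{Gain}(\mathrm{conv})\le\sigma^2(H_K+12S)$.

**The comparison.** Since $\mathrm{conv}\subseteq\mathrm{aff}$, we have $\min_{\mathrm{conv}}\mathbb E_zF_z\ge\min_{\mathrm{aff}}\mathbb E_zF_z$. Therefore

$$\mathbb E_z\Big[\min_{\mathrm{conv}}F_z-\min_{\mathrm{aff}}F_z\Big]\ge\mathrm{Gain}(\mathrm{aff})-\mathrm{Gain}(\mathrm{conv}).$$

Taking the expectation over the trajectory completes the proof. ∎
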